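# Strictly Safe Off-Policy Optimization in Linear MDPs: Minimax Rates and the Role of the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline learner is strictly safe if, with probability $1-\delta$, its policy has expected cost at most $\tau$ at every state and time-step. For linear MDPs with dimension $d$ and horizon $H$, Amani and Yang showed that $\tilde O(d^2H^6/(\bar c\gamma^2\varepsilon^2))$ trajectories suffice to learn a safe $\varepsilon$-optimal policy. Here $\gamma$ is the margin of a known safe policy and $\bar c$ bounds the eigenvalues of the feature covariance from below. We determine the sample complexity up to absolute constants, logarithms included. With $D=d+\log(H/\delta)$ and noise of unit scale, it is $\Theta(DH^4/(\bar c\gamma^2\varepsilon^2))$. If instead the data cover only the optimal safe policy, with density ratio $\rho$, and observed costs lie in $[0,1]$, it is $\Theta(\tau\rho dDH^4/(\gamma^2\varepsilon^2))$. In that case a small threshold with a comparable margin costs $1/\gamma$ rather than $1/\gamma^2$, while quadratic dependence on $d$ is unavoidable. One algorithm attains both rates, with no burn-in and no knowledge of the coverage. We also strengthen the data-dependent bound of Amani and Yang for general MDPs.

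## 1 Introduction

Offline reinforcement learning (RL) is attractive when experiments are dangerous. In such applications the learned policy must itself be safe, and a guarantee on average over an episode may not be enough. Amani and Yang (2021) therefore required the expected cost to stay below a threshold $\tau$ at every state and time-step. Their algorithm, Safe-DPVI, is pessimistic about both costs and values. Its error bound is that of unconstrained pessimistic value iteration, multiplied by a factor of order $H/\gamma$.

That result leaves three issues open. Its general form needs data on the trajectories of the known safe policy as well as those of the optimal one. Its rate for linear MDPs assumes that all feature directions are explored, and no lower bound accompanies it. Finally, costs are often failure probabilities, so $\tau$ is small. Since $\gamma\le\tau$, the resulting sample size grows at least like $1/\tau^2$.

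We address these issues with an algorithm called Reweighted DPVI (R-DPVI) and with matching lower bounds. The table gives the number of trajectories needed for a safe $\varepsilon$-optimal policy, when $\varepsilon/H$ is below an absolute constant. The noise level $\sigma$ is defined in Assumption 2, and one may take $\sigma=0$ when observations lie in $[0,1]$.

| Result | Coverage | Trajectories |
|---|---|---|
| Amani and Yang (2021), $\sigma=O(1)$ | all directions | $\tilde O\big(d^2H^6/(\bar c\gamma^2\varepsilon^2)\big)$ |
| Theorems 2 and 3 | all directions | $\Theta\big((1+\sigma^2)DH^4/(\bar c\gamma^2\varepsilon^2)\big)$ |
| Theorems 2 and 3 | optimal policy only | $\Theta\big((\tau+\sigma^2)\rho dDH^4/(\gamma^2\varepsilon^2)\big)$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, and $z=(s,a)$ for a state-action pair. For a policy $\pi$, let $f_h(s,\pi)=\sum_a\pi_h(a|s)f_h(s,a)$. The integral of $f$ under a measure $\nu$ is $\nu(f)$. Inequalities between functions are pointwise. The letter $c$ denotes a positive absolute constant that may change between occurrences.

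### 1.1 Problem Statement

**Episodic Markov decision process.** The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$ and transition kernels $\mathbb P_h$. Its mean rewards $R_h$ and mean costs $C_h$ take values in $[0,1]$. No bound below depends on $|\mathcal S|$ or $|\mathcal A|$. The learner does not know $\mathbb P$, $R$ or $C$. It receives $K$ i.i.d. trajectories of a behavior policy, with observed rewards $r_h^k=R_h(z_h^k)+\eta_h^k$ and observed costs $y_h^k=C_h(z_h^k)+\epsilon_h^k$. The law of $z_h^k$ is denoted by $\nu_h$.

**Safety constraint.** Policies are Markov and may randomize. Given $\tau\in(0,1]$, a policy $\pi$ is *safe* if $C_h(s,\pi)\le\tau$ for all $s$ and $h$.

**Performance metric.** Let $V_h^\pi$ be the value function of $\pi$, and let $\mathbb B_hV=R_h+\mathbb P_hV$. With $\pi^*$ an optimal safe policy, the suboptimality gap from initial state $s$ is $\Delta(\pi;s)=V_1^{\pi^*}(s)-V_1^\pi(s)$.

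### 1.2 Related Works

**Safety in online RL.** Constraints at each step are studied for bandits by Pacchiano et al. (2021). For MDPs, see Amani et al. (2021), Shi et al. (2023), Wei et al. (2024) and Zuo et al. (2026). These works bound regret, and mixing with a known safe action is a standard device in this literature. Roknilamouki et al. (2025) point out that estimated safe sets complicate the covering of the value class. We avoid this by splitting the data.

**Safety in offline RL.** The closest work is Amani and Yang (2021), whose model and doubly pessimistic design we adopt. We know of no better published bound for their problem.

**Per time-step versus per episode constraints.** For constraints on the expected total cost, there are offline guarantees (Chen et al., 2022; Hong and Tewari, 2024). There are also minimax rates for strict feasibility with a simulator (Vaswani et al., 2022; Lu, 2026). Those results control a few averages and do not certify every state.

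**Techniques.** Pessimistic value iteration is due to Jin et al. (2021). Without constraints, Yin et al. (2022) and Xiong et al. (2023) sharpen it by variance-weighted regression, under uniform coverage and after a burn-in. Zanette et al. (2021) obtain a $\sqrt d$ error bound by an actor-critic method. Bounding the variance of a nonnegative signal by its mean is the basis of first-order bounds (Foster and Krishnamurthy, 2021; Wagenmaker et al., 2022; Ayoub et al., 2024). We use that idea to build cost bounds that hold at all states. Our lower bounds pass through confidence bands, for which see Genovese and Wasserman (2008).

## 2 A General Framework for Strictly Safe Offline Policy Optimization

This section makes no structural assumption on the MDP. We need a baseline policy, but only upper bounds on its costs.

**Assumption 1 (Baseline).** The learner knows a policy $\pi^0$ and numbers $\tau_h(s)$ with $C_h(s,\pi^0)\le\tau_h(s)<\tau$.

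The *margin* is $\gamma=\inf_{h,s}(\tau-\tau_h(s))$. Note that $\gamma\le\tau\le1$.

### 2.1 Overview

**Definition 1.** Data-dependent functions $U_h$ form a *$\delta$-cost certificate* if, with probability at least $1-\delta$, $U_h\ge C_h$ for all $h$. Functions $B_h'$ form a *$\delta$-Bellman uncertainty quantifier* for estimates $\hat{\mathbb B}_h\hat V_{h+1}$ if, with probability at least $1-\delta$, $|\hat{\mathbb B}_h\hat V_{h+1}-\mathbb B_h\hat V_{h+1}|\le B'_h$ for all $h$.

**Algorithm 1.** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Let $\hat Q_h$ be $\hat{\mathbb B}_h\hat V_{h+1}-B_h'$, clipped to $[0,H-h+1]$.
2. Add an action $0$, meaning "follow the baseline", with $\hat Q_h(s,0)=\hat Q_h(s,\pi^0)$ and $U_h(s,0)=\tau_h(s)$.
3. At state $s$, solve the linear program
$$\hat V_h(s)=\max\Big\{\sum_ap(a)\hat Q_h(s,a):\ \sum_ap(a)U_h(s,a)\le\tau\Big\}\tag{1}$$
over distributions $p$ on $\mathcal A\cup\{0\}$. Let $\hat\lambda_h(s)\ge0$ be an optimal multiplier of the cost constraint.
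4. With $p$ a maximizer, set $\hat\pi_h(a|s)=p(a)+p(0)\pi_h^0(a|s)$.

This is Safe-DPVI with a feasible set enlarged to include mixtures with the baseline.

**Theorem 1.** *Let Assumption 1 hold, and let $U$ and $B'$ be as in Definition 1. With probability at least $1-2\delta$:*

1. *$\hat\pi$ is safe;*
2. *for every safe $\pi$ and every $s$,*
$$V_1^\pi(s)-V_1^{\hat\pi}(s)\le\sum_{h=1}^H\mathbb E_\pi\Big[2B_h'(z_h)+\hat\lambda_h(s_h)\,(U_h-C_h)(z_h)\ \Big|\ s_1=s\Big].\tag{2}$$

*Moreover, $\hat\lambda_h(s)\le(H-h+1)/(\tau-\tau_h(s))$.*

To compare, suppose $|\hat C_h-C_h|\le B_h$ and take $U_h=\hat C_h+B_h$. Theorem 1 of Amani and Yang bounds the gap by
$$\max_{\pi\in\{\pi^*,\pi^0\}}\sum_h\alpha_h\,\mathbb E_\pi[\max\{B_h,B_h'\}],\qquad\alpha_h=2+\frac{2H}{\tau-\max_s\tau_h(s)}.$$
Since $U_h-C_h\le2B_h$, bound (2) for $\pi^*$ is at most the $\pi^*$ term of this maximum. Thus the baseline needs no coverage. In addition, the Bellman error is no longer multiplied by $H/\gamma$, and the cost error counts only where the constraint in (1) is active.

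### 2.2 Proof Sketch of Theorem 1

The comparator $\pi$ may be infeasible for (1). Duality still compares $\hat V_h(s)$ with $\hat Q_h(s,\pi)$, at a charge of $\hat\lambda_h(s)$ per unit of excess certified cost. The resulting recursion follows only the trajectories of $\pi$. The baseline enters through the usual Slater bound on the multiplier. Appendix A has the full proof.

## 3 R-DPVI: Linear MDP

**Definition 2 (Linear MDP).** The MDP is linear with known bounded features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\mathbb P_h(\cdot|z)$, $R_h(z)$ and $C_h(z)$ are linear in $\phi(z)$ for each $h$.

Let $\mathcal L$ be the space of functions $z\mapsto\langle\theta,\phi(z)\rangle$, and let $\mathcal W=\{f\in\mathcal L:0\le f\le1\}$. Then $C_h\in\mathcal W$, and $\mathbb B_hV\in\mathcal L$ for every bounded measurable $V$.

**Assumption 2 (Noise).** For a known $\sigma\ge0$, conditionally on $z_h^k$, the reward noise is centered and $(1+\sigma)$-sub-Gaussian, and
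$$\log\mathbb E\big[e^{t\epsilon_h^k}\mid z_h^k\big]\le t^2\big(\sigma^2+C_h(z_h^k)\big)\qquad\text{for }|t|\le1.$$

This includes the $\sigma$-sub-Gaussian noise of Amani and Yang. It holds with $\sigma=0$ when the observations lie in $[0,1]$, since the left side is then at most $C_h(z_h^k)(e^t-1-t)$.

### 3.1 Overview

Put $D=d+\log(H/\delta)$, $v=\tau+\sigma^2$ and $J=\lfloor\log_2K\rfloor-1$. Take disjoint batches of trajectories $\mathcal D_0,\dots,\mathcal D_J$ of sizes $n_j=\lfloor K2^{-j-1}\rfloor\ge K2^{-j-2}$.

**Cost certificate.** An upper bound on the cost also bounds the noise variance. It therefore supplies regression weights, which in turn yield a better upper bound. We repeat this from the smallest batch to the largest.

Fix $h$ and let $\mathcal F_{J+1}=\mathcal W$. Write $U^j(z)=\max_{f\in\mathcal F_j}f(z)$. For $j=J,\dots,1$, set $w_j=U^{j+1}+v$ and
$$\hat f_j\in\arg\min_{f\in\mathcal F_{j+1}}\sum_{k\in\mathcal D_j}\frac{(f(z_h^k)-y_h^k)^2}{w_j(z_h^k)},$$
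$$\mathcal F_j=\Big\{f\in\mathcal F_{j+1}:\sum_{k\in\mathcal D_j}\frac{(f-\hat f_j)^2(z_h^k)}{w_j(z_h^k)}\le128(D+j)\Big\}.$$
The certificate is $U_h=U^1$.

**Bellman estimate.** With $c_0$ a sufficiently large absolute constant, let
$$\hat{\mathbb B}_h\hat V_{h+1}\in\arg\min_{f\in H\mathcal W}\sum_{k\in\mathcal D_0}\big(f(z_h^k)-r_h^k-\hat V_{h+1}(s_{h+1}^k)\big)^2,$$
$$B_h'(z)=\max\Big\{g(z):g\in\mathcal L,\ \|g\|_\infty\le H,\ \sum_{k\in\mathcal D_1}g(z_h^k)^2\le c_0(H+\sigma)^2D\Big\}.\tag{3}$$

R-DPVI is Algorithm 1 with these choices. Each optimization above is a convex program in $d$ variables. Its range constraints require a routine that maximizes a linear function over the feature set, which Safe-DPVI does not need.

### 3.2 Theoretical Guarantees

Fix an initial state $s$, and let $\nu_h^*$ be the law of $z_h$ under $\pi^*$. Let $\Sigma_h=\nu_h(\phi\phi^\top)$. We use the convention
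$$\|\phi(z)\|_{\Sigma_h^{-1}}=\sup\{g(z):g\in\mathcal L,\ \nu_h(g^2)\le1\}\in[0,\infty],$$
which also covers singular $\Sigma_h$. Define
$$\kappa=\max_h\big(\nu_h^*(\|\phi\|_{\Sigma_h^{-1}})\big)^2,\qquad\rho=\max_h\Big\|\frac{d\nu_h^*}{d\nu_h}\Big\|_\infty,$$
with $\rho=\infty$ if a density does not exist. Both quantities concern only $\pi^*$. Since $\nu_h(\|\phi\|^2_{\Sigma_h^{-1}})\le d$, we have $\kappa\le\rho d$.

The data are *well explored* if $\|\phi\|_2\le1$ and $\Sigma_h\succeq\bar cI$ for all $h$, as Amani and Yang assume. In that case $\kappa\le1/\bar c$ and $\bar c\le1/d$.

**Theorem 2.** *Consider a linear MDP satisfying Assumptions 1 and 2 with $\gamma>0$. Let $K\ge4$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of R-DPVI is safe and, for every initial state $s$,*
$$\Delta(\hat\pi;s)\le\frac{cH^2}{\gamma}\sqrt{\frac{d+\log(H/\delta)}{K}\,\min\big\{(1+\sigma^2)\kappa,\ (\tau+\sigma^2)\rho d\big\}}.\tag{4}$$

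For well-explored data and $\sigma=O(1)$, Theorem 2 of Amani and Yang gives $\tilde O(dH^3/(\gamma\sqrt{\bar cK}))$. The first term of the minimum improves this by a factor of order at least $H\sqrt d$. The second term shows the benefit of reweighting. If observations lie in $[0,1]$ and $\gamma$ is of order $\tau$, the error scales as $\gamma^{-1/2}$ instead of $\gamma^{-1}$.

### 3.3 Proof Sketch of Theorem 2

We insert the following two lemmas into Theorem 1. Appendix B has the full proofs.

**Lemma 1.** *With probability at least $1-\delta/2$, for all $h$,*
$$0\le U_h-C_h\le c(1+\sigma)\sqrt{D/K}\,\|\phi\|_{\Sigma_h^{-1}},\tag{5}$$
*and, for every initial state,*
$$\nu_h^*(U_h-C_h)\le c\big(\sqrt{v\rho dD/K}+\rho dD/K\big).\tag{6}$$

The factor $v$ appears because $\pi^*$ is safe, so its average cost is at most $\tau$. The geometric batch sizes prevent the $J$ rounds from costing a logarithm.

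**Lemma 2.** *With probability at least $1-\delta/2$, for all $h$,*
$$|\hat{\mathbb B}_h\hat V_{h+1}-\mathbb B_h\hat V_{h+1}|\le B_h'\le c(H+\sigma)\sqrt{D/K}\,\|\phi\|_{\Sigma_h^{-1}}.$$

Neither $U$ nor $B'$ depends on $\mathcal D_0$. Given the other batches, $\hat V_{h+1}$ therefore lies in a fixed class with $d$ parameters. The usual analysis must cover about $d^2$ parameters.

## 4 Lower Bounds

Both terms of the minimum in (4) are optimal.

**Theorem 3.** *Let $d\ge4$, $H\ge2$, $K\ge1$, $\sigma\ge0$, $0<\gamma\le\tau\le1/4$ and $0<\delta\le1/16$. Consider linear MDPs satisfying Assumptions 1 and 2 with these parameters. Say that a possibly randomized algorithm solves an instance if, with probability at least $1-\delta$, it returns a safe policy with $\Delta(\hat\pi;s)\le\varepsilon$.*

1. *If it solves every instance that is well explored with a given $\bar c\le1/(256d)$, then*
$$\varepsilon\ge c\min\Big\{H,\ \frac{H^2}{\gamma}\sqrt{\frac{(1+\sigma^2)D}{\bar cK}}\Big\}.$$
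2. *If it solves every instance with density ratio at most a given $\rho\ge16$, then*
$$\varepsilon\ge c\min\Big\{H,\ \frac{H^2}{\gamma}\sqrt{\frac{(\tau+\sigma^2)\rho dD}{K}}\Big\}.$$

*These bounds hold even if rewards, transitions and exact baseline costs are known. For $\sigma=0$ the hard instances have Bernoulli costs. For $\sigma\ge1/2$, those of part 1 satisfy all assumptions of Theorem 2 of Amani and Yang.*

Part 1 shows that well-explored data alone cannot give the gain from a small threshold. The data may reveal a feature direction only through actions with large, noisy costs. Part 2 shows that strict safety needs order $d^2$ trajectories even at a constant density ratio. Without constraints, the dependence on $d$ is linear up to logarithms (Zanette et al., 2021).

The proof is in Appendix C. In the hard instances, a policy gains safety at a state by giving up the rest of the episode with some probability. These probabilities form a simultaneous upper confidence band for the cost, and we bound its average width from below.

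## 5 Conclusion

In the parameter ranges of Theorem 3, the minimax error of strictly safe offline RL in linear MDPs is now known up to absolute constants under two standard coverage conditions. The conditions behave differently at small thresholds. Lemma 1 uses only linearity of the costs, so it can be combined with Theorem 1 for any dynamics that admit a Bellman uncertainty quantifier. We have not addressed nonlinear costs or adaptively collected data.

## A Analysis of the General Framework

We prove Theorem 1. The argument is deterministic on the two events of Definition 1.

**Safety.** For the maximizer $p$ of (1), we have $C_h(s,\hat\pi)\le\sum_{a\in\mathcal A\cup\{0\}}p(a)U_h(s,a)\le\tau$.

**Pessimism.** Since $0\le\mathbb B_h\hat V_{h+1}\le H-h+1$, the definition of $\hat Q_h$ gives
$$\mathbb B_h\hat V_{h+1}-2B_h'\le\hat Q_h\le\mathbb B_h\hat V_{h+1}.\tag{7}$$
Also $\hat V_h(s)=\hat Q_h(s,\hat\pi)$. Backward induction with the upper bound in (7) yields $\hat V_h\le V_h^{\hat\pi}$.

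**Duality.** Program (1) is feasible, so linear programming duality gives
$$\hat V_h(s)=\max_{a\in\mathcal A\cup\{0\}}\big\{\hat Q_h(s,a)+\hat\lambda_h(s)(\tau-U_h(s,a))\big\}.$$
Taking $a=0$ gives $\hat\lambda_h(s)(\tau-\tau_h(s))\le\hat V_h(s)\le H-h+1$, which is the multiplier bound.

For a safe $\pi$, average instead over $a\sim\pi_h(\cdot|s)$. Using $\tau\ge C_h(s,\pi)$ and (7),
$$\hat V_h(s)\ge(\mathbb B_h\hat V_{h+1})(s,\pi)-2B_h'(s,\pi)-\hat\lambda_h(s)(U_h-C_h)(s,\pi).$$
Subtract this from $V_h^\pi(s)=(\mathbb B_hV_{h+1}^\pi)(s,\pi)$ and iterate over $h$. This bounds $V_1^\pi(s)-\hat V_1(s)$ by the right side of (2). Since $\hat V_1\le V_1^{\hat\pi}$, the theorem follows. ∎

## B Analysis of R-DPVI: Linear MDP

We need a standard localization result (Bartlett et al., 2005; Wainwright, 2019, Theorem 14.1).

**Lemma 3.** *Let $\mathcal G$ be a linear space of bounded functions with dimension at most $d$. Let $z_1,\dots,z_n$ be i.i.d. with law $\nu$, and let $\ell\ge1$. With probability at least $1-e^{-\ell}$, every $g\in\mathcal G$ with $\|g\|_\infty\le1$ satisfies*
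$$\Big|\sum_kg(z_k)^2-n\nu(g^2)\Big|\le\tfrac12n\nu(g^2)+c(d+\ell).$$

*Proof.* Let $Z$ be the supremum of the left side over $T=\{g\in\mathcal G:\|g\|_\infty\le1,\ n\nu(g^2)\le r^2\}$. Expansion in an $L^2(\nu)$-orthonormal basis bounds the expected supremum of the Rademacher sum over $T$ by $r\sqrt d$. Symmetrization and contraction then give $\mathbb EZ\le8r\sqrt d$.

On $T$ we have $n\nu(g^4)\le r^2$. Talagrand's inequality thus gives $Z\le2\mathbb EZ+c(r\sqrt\ell+\ell)$ with probability at least $1-e^{-\ell}$. This is at most $r^2/2$ when $r^2$ is a large multiple of $d+\ell$, which settles $g\in T$. For any other $g$, scale it down until $n\nu(g^2)=r^2$ and use homogeneity. ∎

### B.1 Proof of Lemma 1

Fix $h$ and drop it from the notation.

**Step 1: the true cost is never removed.** Condition on the batches with index greater than $j$ and on the pairs $(z^k)_{k\in\mathcal D_j}$. Suppose $C\in\mathcal F_{j+1}$, so that $\sigma^2+C\le w_j$. Put $r^2=128(D+j)$ and
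$$\|g\|_j^2=\sum_{k\in\mathcal D_j}\frac{g(z^k)^2}{w_j(z^k)},\qquad X(g)=\sum_{k\in\mathcal D_j}\frac{\epsilon^kg(z^k)}{w_j(z^k)},$$
$$T=\{g\in\mathcal L:|g|\le w_j,\ \|g\|_j\le r\}.$$
For $g\in T$, Assumption 2 gives $\log\mathbb Ee^{X(g)/8}\le r^2/64$. Hence $\Pr(X(g)>r^2/4)\le e^{-r^2/64}$.

The set $T$ is compact, convex and symmetric. In the norm with unit ball $T$, it has a $1/2$-net of at most $5^d$ points. Since $X$ is linear, its supremum on $T$ is at most twice its maximum on the net. So $\sup_TX\le r^2/2$, except with probability
$$5^de^{-2(D+j)}\le(\delta/H)e^{-2j}.$$

Let $g=\hat f_j-C$. First-order optimality on the convex set $\mathcal F_{j+1}$ gives $\|g\|_j^2\le X(g)$. Both $\hat f_j$ and $C$ lie between $0$ and $U^{j+1}$, so $|g|\le w_j$. If $\|g\|_j>r$, then $g'=rg/\|g\|_j$ belongs to $T$ and $X(g')>r^2$, a contradiction. Therefore $C\in\mathcal F_j$.

Summing over $j$ and $h$, the total failure probability is at most $\delta/4$.

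**Step 2: one round.** For $f\in\mathcal F_j$, we have $\|f-C\|_j\le2r$ and $|f-C|\le\min\{1,w_j\}\le\sqrt{w_j}$. The function $w_j$ is independent of $\mathcal D_j$. Apply Lemma 3 to $\mathcal G=\{g/\sqrt{w_j}:g\in\mathcal L\}$ with $\ell=\log(H/\delta)+2j$. Outside further events of total probability at most $\delta/4$,
$$\sup_{f\in\mathcal F_j}\nu\Big(\frac{(f-C)^2}{w_j}\Big)\le\frac{c(D+j)}{n_j}\le\frac{c_14^jD}{K}\tag{8}$$
for all $j$ and $h$, where $c_1\ge1$ is absolute. Taking $j=1$ and using $w_1\le2+\sigma^2$ proves (5).

Let $(g_i)$ be an $L^2(\nu)$-orthonormal basis of $\mathcal G$. Outside a single $\nu$-null set, every $g\in\mathcal G$ satisfies $g^2\le\nu(g^2)\sum_ig_i^2$. Take the pointwise supremum over $f\in\mathcal F_j$ and integrate. By (8),
$$\nu\Big(\frac{(U^j-C)^2}{w_j}\Big)\le\frac{c_14^jdD}{K}.\tag{9}$$

**Step 3: the recursion.** Assume $\rho<\infty$. Put $e_j=\nu^*(U^j-C)$ and $\zeta=c_1\rho dD/K\ge1/K$. Safety of $\pi^*$ gives $\nu^*(C)\le\tau$, so $\nu^*(w_j)\le2v+e_{j+1}$. By Cauchy–Schwarz and (9),
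$$e_j\le\sqrt{4^j\zeta\,(2v+e_{j+1})}\le\frac{2v+e_{j+1}}8+2\cdot4^j\zeta.\tag{10}$$
Iterate from $e_{J+1}\le1$, and note that $8^{1-J}\le2^{1-J}\le8/K$. This gives
$$e_2\le v+64\zeta+8^{1-J}\le v+72\zeta.$$
The first inequality of (10) now yields $e_1\le\sqrt{4\zeta(3v+72\zeta)}$, which proves (6). ∎

### B.2 Proof of Lemma 2

Fix $h$. Condition on $\mathcal D_1,\dots,\mathcal D_J$ and on $(z_h^k)_{k\in\mathcal D_0}$. For $f\in H\mathcal W$, let $V_f$ be the value function that Algorithm 1 produces at step $h+1$ when its Bellman estimate there is $f$. For $h=H$, put $V_f=0$. The bonus and the feasible sets are fixed by the conditioning, so
$$0\le V_f\le H-h,\qquad\|V_f-V_{f'}\|_\infty\le\|f-f'\|_\infty.$$

Let $E$ be the Euclidean unit ball of the space $\{(g(z_h^k))_{k\in\mathcal D_0}:g\in\mathcal L\}$. For $e\in E$ and $f\in H\mathcal W$, define
$$X_{e,f}=\sum_{k\in\mathcal D_0}e_k\big[\eta_h^k+V_f(s_{h+1}^k)-(\mathbb P_hV_f)(z_h^k)\big].$$
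The summands are independent and centered. By Hoeffding's lemma and Assumption 2, $X_{e,f}-X_{e',f'}$ is sub-Gaussian with parameter
$$c\big((H+\sigma)\|e-e'\|_2+\|f-f'\|_\infty\big).$$

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-\ell}$, the oscillation of such a process is at most
$$c\Big(\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+\sqrt\ell\cdot\mathrm{diam}\Big),$$
where $\mathcal N(t)$ and $\mathrm{diam}$ are the covering number and diameter in the increment metric. Our index set lies in a ball of radius $c(H+\sigma)$ in a normed space of dimension at most $2d$. Thus $\mathcal N(t)\le(c(H+\sigma)/t)^{2d}$ for $t$ below the diameter. Since $X_{0,f}=0$, with probability at least $1-\delta/(4H)$,
$$\sup_{e,f}X_{e,f}\le c(H+\sigma)\sqrt D.$$

Let $g=\hat{\mathbb B}_h\hat V_{h+1}-\mathbb B_h\hat V_{h+1}$. Both terms belong to $H\mathcal W$, so $\|g\|_\infty\le H$. Also $\hat V_{h+1}=V_f$ for some $f\in H\mathcal W$. First-order optimality therefore gives
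$$\Big(\sum_{k\in\mathcal D_0}g(z_h^k)^2\Big)^{1/2}\le\sup_{e,f}X_{e,f}.$$

Now remove the conditioning. Apply Lemma 3 to $\mathcal L$ on each of $\mathcal D_0$ and $\mathcal D_1$, with $\ell=\log(8H/\delta)$. Used for $g/H$ on $\mathcal D_0$, it gives $n_0\nu_h(g^2)\le c(H+\sigma)^2D$. Used on $\mathcal D_1$, where $n_1\le n_0$, it then gives $\sum_{k\in\mathcal D_1}g(z_h^k)^2\le c(H+\sigma)^2D$.

None of these constants depends on $c_0$. So, for $c_0$ large enough, $g$ and $-g$ are feasible in (3), and $|g|\le B_h'$.

Conversely, Lemma 3 on $\mathcal D_1$ shows that every function $g'$ feasible in (3) satisfies $\nu_h(g'^2)\le c(H+\sigma)^2D/K$. This gives the upper bound on $B_h'$. A union bound over $h$ completes the proof. ∎

### B.3 Proof of Theorem 2

On the events of Lemmas 1 and 2, the conclusions of Theorem 1 hold with $\hat\lambda_h\le H/\gamma$. Hence $\hat\pi$ is safe and
$$\Delta(\hat\pi;s)\le cH(H+\sigma)\sqrt{\kappa D/K}+\frac H\gamma\sum_h\nu_h^*(U_h-C_h).$$
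Inserting (5) and using $\gamma\le1$ gives the first bound in (4).

For the second, put $\zeta=\rho dD/K$. By (6) and $\kappa\le\rho d$,
$$\Delta(\hat\pi;s)\le cH(H+\sigma)\sqrt\zeta+\frac{cH^2}{\gamma}\big(\sqrt{v\zeta}+\zeta\big).$$
Since $\sqrt v/\gamma\ge\max\{1,\sigma\}$, the right side is at most $cH^2\sqrt{v\zeta}/\gamma$ when $\zeta\le v$. When $\zeta>v$, we have $H^2\sqrt{v\zeta}/\gamma\ge H\ge\Delta(\hat\pi;s)$ directly. ∎

## C Proof of Theorem 3

### C.1 The Hard Instances

Let $m=d-3$, $\beta=\gamma/(4H)$ and $I=\{2,\dots,\lfloor H/2\rfloor+1\}$. Put $n=|I|\ge H/3$. The states are the unit vectors in $\mathcal X=\{\pm m^{-1/2}\}^m$ and an absorbing state $\dagger$. We write $\mathbb E_x$ for the uniform average over $\mathcal X$. The initial state $s$ is a fixed point of $\mathcal X$.

An instance $M_u$ is indexed by vectors $u_h\in\mathbb R^m$ with $\|u_h\|_2\le\beta$, where $u_h=0$ for $h\notin I$. Embed $\mathbb R^m$ in $\mathbb R^d$, and let $e_1,e_2,e_3$ be the remaining coordinate vectors.

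| State, action | Feature | Reward | Mean cost | Next state |
|---|---|---|---|---|
| $x$, go | $(x+e_1)/\sqrt2$ | $1$ | $\tau+\beta+\langle u_h,x\rangle$ | uniform on $\mathcal X$ |
| $x$, wait | $e_2$ | $0$ | $1/2$ | uniform on $\mathcal X$ |
| $x$, probe | mean of go and wait | $1/2$ | mean of go and wait | uniform on $\mathcal X$ |
| $x$, stop; or $\dagger$, any | $e_3$ | $0$ | $\tau-\gamma$ | $\dagger$ |

This is a linear MDP with $\|\phi\|_2\le1$. The reward vector, the cost vector and the vector of total masses of the transition measures all have norm at most $2\le\sqrt d$. Rewards are noiseless. The baseline always stops, so its margin is $\gamma$.

**Behavior policy.** Make the following choices.

| | Informative action | $\omega$ | $p_0$ | Data trajectories start |
|---|---|---|---|---|
| Part 1 | probe | $64m\bar c$ | $1/4$ | uniformly on $\mathcal X$ |
| Part 2 | go | $4/\rho$ | $\tau$ | at $s$ |

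On $\mathcal X$, the behavior policy stops with probability $1/2$ at step 1 and $1/(2H)$ afterwards. It takes the informative action with probability $\omega\le1/4$, and otherwise waits. At $\dagger$ it stops. At every step, the state is in $\mathcal X$ with probability at least $1/4$. The features $e_2$ and $e_3$ occur with probabilities at least $1/16$ and $1/2$.

**Optimal policy.** Let $q_h(x)$ be the probability that a policy does not stop at $(h,x)$. The cost of go is at most $\tau+2\beta<1/2$, so go is the cheapest action other than stop. Safety therefore forces
$$q_h(x)\le q_h^*(x):=\frac{\gamma}{\gamma+\beta+\langle u_h,x\rangle},\qquad\text{where }q_h^*(x)\ge1-\frac1{2H}.\tag{11}$$
Put $\bar q_1=q_1(s)$ and $\bar q_h=\mathbb E_xq_h(x)$ for $h\ge2$. The value of the policy is at most $\sum_h\prod_{j\le h}\bar q_j$, with equality if it only goes or stops. Thus an optimal safe policy goes with probability $q_h^*(x)$ and otherwise stops. We let it stop at $\dagger$.

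**Coverage.** In part 2, the density ratio is at most $4/\omega=\rho$ for go, at most $4$ for stop, and at most $2$ at $\dagger$.

In part 1, $\phi(x,\mathrm{go})=2\phi(x,\mathrm{probe})-e_2$. For every $\theta\in\mathbb R^d$ this gives
$$\langle\theta,\phi(x,\mathrm{go})\rangle^2\le8\langle\theta,\phi(x,\mathrm{probe})\rangle^2+2\langle\theta,e_2\rangle^2.$$
Probe has probability at least $\omega/4$, and $\mathbb E_xx=0$ and $\mathbb E_xxx^\top=I_m/m$. Hence
$$\theta^\top\Sigma_h\theta\ge\frac\omega{32}\mathbb E_x\langle\theta,\phi(x,\mathrm{go})\rangle^2+\frac{1-\omega}{16}\langle\theta,e_2\rangle^2+\frac12\langle\theta,e_3\rangle^2\ge\frac{\omega\|\theta\|_2^2}{64m}=\bar c\|\theta\|_2^2.$$

**Noise.** Given all states and actions, observed costs are independent. They are Gaussian with variance $\sigma^2$ if $\sigma^2\ge p_0$, and Bernoulli otherwise. Assumption 2 holds in both cases.

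Only the costs observed at the informative action depend on $u$. Their means lie in $[p_0,1/2]$, and differ between $M_u$ and $M_0$ by at most $|\langle u_h,x\rangle|\le\sqrt{p_0}$. For means $p$ and $p'$, the $\chi^2$ divergence is $e^{(p-p')^2/\sigma^2}-1$ in the Gaussian case and $(p-p')^2/(p'(1-p'))$ in the Bernoulli case. In either case and either direction, it is at most $4\langle u_h,x\rangle^2/(p_0+\sigma^2)$.

Let $P_u$ be the law of the data. Let $L_h(u_h)$ be the likelihood ratio of the step-$h$ costs under $u_h$ against $0$. Averaging over $x$ and using independence of the trajectories gives
$$\mathrm{KL}(P_u\|P_0)\le N\sum_h\|u_h\|_2^2,\qquad\mathbb E_{P_0}\big[L_h(u_h)^{-1}\big]\le e^{N\|u_h\|_2^2},\tag{12}$$
where $N=4K\omega/(m(p_0+\sigma^2))$.

### C.2 From a Policy to a Confidence Band

Given a policy, define $b_h(x)$ by
$$\max\{q_h(x),1/2\}=\frac{\gamma}{\gamma+\beta+b_h(x)}.$$
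This definition does not involve $u$.

**Lemma 4.** *Suppose the policy is safe in $M_u$ and has gap at most $\varepsilon<H/8$. Then, with $t=96\gamma\varepsilon/H^2$,*
$$b_h(x)\ge\langle u_h,x\rangle\ \text{ for all }h\in I,\ x\in\mathcal X,\qquad\frac1n\sum_{h\in I}\mathbb E_xb_h(x)\le t.\tag{13}$$

*Proof.* The first claim follows from (11). The denominators in (11) and in the definition of $b_h$ are at most $2\gamma$, so
$$q_h^*(x)-q_h(x)\ge\frac{b_h(x)-\langle u_h,x\rangle}{4\gamma}.$$
Since $\mathbb E_xx=0$, it follows that
$$G:=\sum_{h\in I}(\bar q_h^*-\bar q_h)\ge\frac1{4\gamma}\sum_{h\in I}\mathbb E_xb_h(x).$$

Every product $\prod_{j\le h}\bar q_j^*$ is at least $1/2$ and at least $\prod_{j\le h}\bar q_j$. For the $\lceil H/2\rceil$ steps $h\ge\max I$, we also have $\prod_{j\le h}(\bar q_j/\bar q_j^*)\le e^{-G}$. Therefore
$$\varepsilon\ge\frac H4(1-e^{-G})\ge\frac H8\min\{1,G\}.$$
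So $G\le8\varepsilon/H$, and $n\ge H/3$ gives the second claim. ∎

### C.3 Every Valid Band Is Wide

**Lemma 5.** *Suppose a possibly randomized function $b$ of the data satisfies (13) with probability at least $1-\delta$ under every $P_u$. Then $t\ge c\min\{\beta,\sqrt{D/N}\}$.*

*Proof.* Call the event (13) *success*. On success, $\mathbb E_xb_h(x)\ge0$ for every $h\in I$. Let $(X_h)_{h\in I}$ be independent and uniform on $\mathcal X$. We use two priors on $u$.

**The term $\log(H/\delta)$.** Let $\ell=\log(n/(4\delta))$. Then $\ell\ge\log4$ and $\ell\ge\frac13\log(H/\delta)$. Put $r=\min\{\beta,\sqrt{\ell/N}\}$, and suppose $t\le r/16$. Draw independent fair bits $\xi_h$ and set $u_h=r\xi_hX_h$.

Let $S=\{h\in I:b_h(X_h)<r\}$. Let $F$ be the event that $\xi_h=0$ for all $h\in S$, and put $F_h=F\cap\{h\in S\}$. Success implies $F$.

Given $u$ and $b$, the vector $X_h$ is still uniform whenever $\xi_h=0$. On success, $b_h\ge0$ at such a step, so Markov's inequality bounds the conditional probability of $h\notin S$ by $\mathbb E_xb_h(x)/r$. Summing over $h$ gives
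$$\sum_{h\in I}\Pr(F_h)\ge n\Big(\frac12-\delta-\frac tr\Big)\ge\frac{3n}8.\tag{14}$$

Now condition instead on $(X_h)_{h\in I}$, the data and the algorithm's randomness. Then $S$ is fixed, and the bits are independent with posterior odds $L_h=L_h(rX_h)$. The conditional probability that exactly one $h\in S$ has $\xi_h=1$ equals the conditional probability of $F$ times $\sum_{h\in S}L_h$. This event excludes success, so
$$\delta\ge\sum_{h\in I}\mathbb E[\mathbf 1_{F_h}L_h].$$

Since $F_h\subseteq\{\xi_h=0\}$, (12) gives $\mathbb E[\mathbf 1_{F_h}/L_h]\le e^\ell/2$. Cauchy–Schwarz and (14) then yield
$$\delta\ge2e^{-\ell}\sum_{h\in I}\Pr(F_h)^2\ge\frac9{32}ne^{-\ell}=\frac98\delta.$$
This contradiction shows $t>\frac1{16}\min\{\beta,\sqrt{\ell/N}\}$, which proves the lemma when $m<256$.

**The term $d$.** Let $m\ge256$ and $r=\min\{\beta,\sqrt{m/(256N)}\}$. Suppose $t\le r/16$, and set $u_h=rX_h$.

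On success, the negative part of $b_h$ has mean at most $r\,\mathbb E_x|\langle X_h,x\rangle|\le r/\sqrt m\le r/16$. So the positive parts have average at most $r/8$ over $h$ and $x$. Apply Markov's inequality over $h$ and then over $x$. For at least $n/2$ steps, the set $A_h=\{x:b_h(x)\le r/2\}$ has uniform measure at least $1/2$.

On $A_h$, (13) gives $\langle X_h,x\rangle\le1/2$. Thus $X_h$ is at Hamming distance at least $m/4$ from $A_h$. Let $\mathcal E$ be the event that at least $n/2$ steps satisfy both this distance condition and the measure condition. We have shown that $\Pr(\mathcal E)\ge15/16$.

Under a reference law $Q$, draw the data from $P_0$, independently of $(X_h)_{h\in I}$. By the bounded differences inequality, two subsets of the cube at Hamming distance at least $m/4$ have measures whose product is at most $e^{-m/16}$. A union bound over subsets of $I$ gives
$$Q(\mathcal E)\le2^n\big(2e^{-m/16}\big)^{n/2}\le e^{-mn/64}.$$
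By (12), the KL divergence of the true joint law from $Q$ is at most $nNr^2\le mn/256$. Data processing for the event $\mathcal E$ yields
$$\frac{15}{16}\cdot\frac{mn}{64}-\log2\le\frac{mn}{256},$$
which is false for $mn\ge256$. Hence $t>r/16$. Together the two bounds prove the lemma. ∎

### C.4 Completing the Proof

If $\varepsilon\ge H/8$, there is nothing to prove. Otherwise Lemmas 4 and 5 give
$$\varepsilon\ge\frac{cH^2}{\gamma}\min\Big\{\frac{\gamma}{4H},\sqrt{\frac DN}\Big\}.$$
In part 1, $N=256\bar cK/(1/4+\sigma^2)$. In part 2, $N=16K/(\rho m(\tau+\sigma^2))$ and $m\ge d/4$. Substituting these values proves Theorem 3. ∎
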